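# On the Cost of Compiling Conditional Effects Away under Arbitrary State Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nebel (2000) proved that conditional effects cannot be compiled away with polynomial growth of the domain and linear growth of the plans. His proof requires initial states and goals to be translated *modularly*, that is, atom by atom, and he asked whether stronger translations change the picture. We prove the theorem for arbitrary, even uncomputable, translations, which as in his framework have no access to the operators. For every such compilation there are instances with $n$ atoms and a one-step plan that need $\Omega(n/\log n)$ steps after compilation. We give a matching compilation for the pair of formalisms in Nebel's theorem, whose target admits boolean preconditions. Using a rigidity theorem from a recent preprint of Cao, Qi, and Wang, we also show that compiling boolean formulae over complete states into conditional effects lengthens plans by a worst-case factor of $\Theta(\log N/\log\log N)$ on domains of size $N$. It follows that, unless the polynomial hierarchy collapses, Nebel's whole classification remains valid for all polynomial-time state translations.

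## 1. Introduction

Conditional effects are a standard feature of planning languages, but many planning techniques are designed for STRIPS operators. The feature is therefore often removed before planning starts. Gazen and Knoblock (1997) do this at the price of exponentially many operators. Nebel (2000) keeps the domain polynomial and lets plans grow by a factor proportional to the number of conditional effects per operator. Gerevini, Percassi, and Scala (2024) shorten such plans by exploiting the structure of the effects, and Percassi, Scala, and Gerevini (2024) combine the exponential and polynomial methods.

That some price must be paid is the central result of Nebel (2000, Theorem 11): no *compilation scheme* removes conditional effects while preserving plan size linearly. His Theorem 18 similarly says that boolean formulae cannot be replaced by conditional effects. Compilation schemes were proposed as an alternative to the reductions of Bäckström (1995). They have also been applied to disjunctive preconditions (Nebel, 1999) and state-dependent action costs (Speck, Borukhson, Mattmüller, & Nebel, 2021).

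Both impossibility proofs rest on a restriction. A scheme may spend unlimited effort on the operators, but it must translate initial states and goals one atom at a time. It cannot, for instance, introduce an atom that records whether two source atoms are both true initially. Nebel (2000, Section 7) regarded this *modularity* condition, or something like it, as apparently crucial to his result on conditional effects. He left it as an open problem to show that stronger translations add no power.

We address this problem by deleting the condition on state translations altogether, and call the resulting schemes *free*. Free schemes can exploit their freedom: as Example 1 shows, the hard instances of Nebel's proof can be translated into STRIPS instances with one-step plans.

Our main result, Theorem 7, is that every free scheme nevertheless has hard instances of its own. If the scheme removes conditional effects, some instance with $n$ atoms and a one-step plan needs $\Omega(n/\log n)$ steps afterwards. For modular schemes, this order of growth can be extracted from Nebel's pigeonhole argument. What is new is that it holds without modularity, and that it can be attained for the formalisms of his theorem, however many conditional effects there are. The proof is elementary and uses no complexity assumption.

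For boolean formulae, free schemes lead to circuits with preprocessed inputs, as studied by Filmus, Ishai, Kaplan, and Kindler (2020). Here we rely on a rigidity theorem from a preprint by Cao, Qi, and Wang (2026). It gives a tight bound for compiling formulae over complete states into conditional effects. Together with Theorem 7, this solves Nebel's problem for his twelve formalisms and polynomial-time translations, under his own assumption $\Sigma_3^p\ne\Pi_3^p$.

Section 2 fixes the formalisms and defines free schemes. Section 3 presents the compilations and Section 4 the lower bounds. Section 5 derives the classification, and Section 6 discusses what remains open.

## 2. Planning Formalisms and Compilation Schemes

We use the framework of Nebel (2000). Logarithms are to base 2.

### 2.1 The $\mathcal S$-Family

For a finite set $\Sigma$ of atoms, $\mathit{Lit}(\Sigma)$ is the set of literals over $\Sigma$. The element-wise negation of a set $L$ of literals is $\neg L$. A **state specification** is a subset of $\mathit{Lit}(\Sigma)\cup\{\bot\}$. It is **consistent** if it contains neither $\bot$ nor complementary literals, and **complete** if it mentions every atom. We omit the constant $\top$ from all sets.

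An **operator** $o$ has a set $\mathit{pre}(o)$ of formulae and a set of **conditional effects** $\Gamma\Rightarrow L$, where $\Gamma$ is a set of formulae and $L\subseteq \mathit{Lit}(\Sigma)\cup\{\bot\}$. A conditional effect is **proper** if $\Gamma\neq\emptyset$. The **active** and **potentially active** effects of $o$ in $S$ are
$$A(S,o)=\bigcup\{L\mid S\models\Gamma\},\qquad P(S,o)=\bigcup\{L\mid S\cup\Gamma\text{ is satisfiable}\},$$
where $\Gamma\Rightarrow L$ ranges over the conditional effects of $o$. The operator is **applicable** to a consistent $S$ if $S\models\mathit{pre}(o)$ and $A(S,o)$ is consistent and equal to $P(S,o)$. The result is then $(S-\neg A(S,o))\cup A(S,o)$.

A **domain structure** $\Xi=\langle\Sigma,\mathbf O\rangle$ consists of atoms and operators. We write $n=|\Sigma|$, and $N=\|\Xi\|$ for the size of its encoding. An **instance** $\Pi=\langle\Xi,\mathbf I,\mathbf G\rangle$ adds initial and goal specifications over $\Sigma$. An operator sequence $\Delta$, of length $\|\Delta\|$, is a **plan** for $\Pi$ if $\mathbf I$ is consistent, the operators are applicable in turn, and the final specification contains $\mathbf G$.

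In basic STRIPS, denoted $\mathcal S$, initial specifications are complete, conditions and goals consist of atoms, and no conditional effect is proper. Subscripts denote extensions:

- $\mathcal L$: literals in conditions and goals;
- $\mathcal B$: in addition, boolean formulae in conditions;
- $\mathcal I$: incomplete initial specifications;
- $\mathcal C$: proper conditional effects.

This gives twelve formalisms. We write $\mathcal X\sqsubseteq\mathcal Y$ if $\mathcal X$ is a specialization of $\mathcal Y$.

It will be useful to code consistent specifications $S$ by $d$ bits. For $\mathcal S_{\mathcal{BC}}$ we take $d=n$, with a bit $z_l$ for each positive literal $l$. For $\mathcal S_{\mathcal{LIC}}$ we take $d=2n$, with a bit for every literal. In both cases $z_l$ is true iff $l\in S$.

**Lemma 1** *For an operator $o$ of $\mathcal S_{\mathcal{BC}}$ or $\mathcal S_{\mathcal{LIC}}$, one can compute in polynomial time formulae $\alpha_o$ and $\beta_{o,l}$ over the code bits with the following property. The formula $\alpha_o$ holds iff $o$ is applicable, and in that case $\beta_{o,l}$ is the new value of $z_l$. For $\mathcal S_{\mathcal{LIC}}$, the formulae have constant depth when fan-in is unbounded.*

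**Proof.** In $\mathcal S_{\mathcal{BC}}$, the conjunction of $\Gamma$ expresses both that $S\models\Gamma$ and that $S\cup\Gamma$ is satisfiable. In $\mathcal S_{\mathcal{LIC}}$, both statements are false for inconsistent $\Gamma$. Otherwise they are expressed by $\bigwedge_{l\in\Gamma}z_l$ and $\bigwedge_{l\in\Gamma}\neg z_{\neg l}$, respectively.

Disjunctions of these give formulae $a_l$ for $l\in A(S,o)$ and $a'_l$ for $l\in P(S,o)$, including the case $l=\bot$. Let $\alpha_o$ be the conjunction of the precondition test, $\neg a'_\bot$, all $a_l\vee\neg a'_l$, and all $\neg(a_p\wedge a_{\neg p})$. Let $\beta_{o,l}=a_l\vee(z_l\wedge\neg a_{\neg l})$. ■

### 2.2 Free Compilation Schemes

Consider a tuple $\mathbf f=\langle f_\xi,f_i,f_g,t_i,t_g\rangle$ such that
$$F(\langle\Xi,\mathbf I,\mathbf G\rangle)=\langle f_\xi(\Xi),\ f_i(\Xi)\cup t_i(\Sigma,\mathbf I),\ f_g(\Xi)\cup t_g(\Sigma,\mathbf G)\rangle$$
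maps $\mathcal X$-instances to $\mathcal Y$-instances. Nebel imposes three conditions:

1. $\Pi$ has a plan iff $F(\Pi)$ has one.
2. The **state translations** $t\in\{t_i,t_g\}$ are computable in polynomial time. For $\Sigma=\Sigma_1\cup\Sigma_2$ and consistent $S$, they satisfy $t(\Sigma,S)=t(\Sigma_1,S\cap\mathit{Lit}(\Sigma_1))\cup t(\Sigma_2,S\cap\mathit{Lit}(\Sigma_2))$.
3. The values of $f_\xi$, $f_i$, and $f_g$ have size polynomial in $\|\Xi\|$.

We call $\mathbf f$ a **modular scheme** if it satisfies all three conditions, and a **free scheme** if it satisfies (1) and (3). A modular scheme is **polynomial-time** if all five functions are.

A scheme has **stretch** at most $\rho$ on $\Xi$ if, whenever an instance $\Pi$ over $\Xi$ has a plan $\Delta$, the instance $F(\Pi)$ has a plan of length at most $\rho\cdot\max(1,\|\Delta\|)$. The scheme preserves plan size **linearly** if its stretch is bounded by a constant. It does so **exactly** if length $\|\Delta\|+O(1)$ suffices, and **polynomially** if length polynomial in $\|\Delta\|$ and $\|\Pi\|$ suffices.

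The translations of a free scheme are limited in one respect. Let $\Sigma_n=\{p_1,\dots,p_n\}$.

**Lemma 2** *For every free scheme there is an integer $k\geq1$ such that, for each $n\ge2$, all translations of initial and goal specifications over $\Sigma_n$ use atoms from one set $\Theta_n$ of size at most $n^k$.*

**Proof.** Let $\Theta_n$ be the set of atoms of $f_\xi(\langle\Sigma_n,\emptyset\rangle)$. Its size is polynomial by (3). Each specification in question occurs in an instance over $\langle\Sigma_n,\emptyset\rangle$, and $F$ maps that instance to one over $\Theta_n$. ■

**Example 1** *Nebel's lower bound uses one operator with effects $p\Rightarrow p^\#$ and $\neg p\Rightarrow\neg p^\#$, which copies half of the atoms to the other half. When the first half is fully specified and the second is unspecified, a goal $\mathbf G$ over the copies is reachable iff $\mathbf G\subseteq\mathbf I^\#$.*

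*Introduce an atom $e_{l,l'}$ for each pair of literals. Let $t_i$ make $e_{l,l'}$ true iff $l\in\mathbf I$, and let $t_g$ require all $e_{l,l'}$ with $l'\in\mathbf G$. Neither translation knows how the atoms are paired. Now take the STRIPS operator that adds every $e_{l,l'}$ except those with $l'=l^\#$. It achieves the translated goal iff $\mathbf G\subseteq\mathbf I^\#$.*

## 3. Compilability with Small Stretch

Table 1 previews the results of this section and the next.

| Source | Target | Lower bound, free schemes | Upper bound, modular schemes |
|---|---|---|---|
| $\mathcal S_{\mathcal C},\mathcal S_{\mathcal{LIC}},\mathcal S_{\mathcal{BC}}$ | $\mathcal S_{\mathcal B},\mathcal S_{\mathcal{BI}}$ | $\Omega(n/\log n)$, Cor. 8 | $O(n/\log n)$, Theo. 3 |
| $\mathcal S_{\mathcal{LC}}$ | $\mathcal S_{\mathcal L},\mathcal S_{\mathcal{LI}}$ | $\Omega(n/\log n)$, Cor. 8; $\Omega(\sqrt N/\log^4N)$, Theo. 12† | $2n+1$, Theo. 4 |
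| $\mathcal S_{\mathcal B},\mathcal S_{\mathcal{BC}}$ | $\mathcal S_{\mathcal{LC}},\mathcal S_{\mathcal{LIC}}$ | $\Omega(\log N/\log\log N)$, Theo. 11† | $O(\log N/\log\log N)$, Theo. 5 |

Table 1: Worst-case stretch. Results marked † use the theorem of Cao et al. (2026).

Each construction simulates a source operator by a **round** of target operators. Their order is enforced by **control atoms**, one for each position inside each round, together with an idle atom that holds between rounds. A target operator requires the control atom of its position, makes the next one true, and makes all others false. Unless stated otherwise, the idle atom is the only auxiliary atom true initially, and it is added to the goal. Inconsistent specifications are translated to $\{\bot\}$. We assume $n\ge2$.

### 3.1 Compiling Conditional Effects Away

Instead of processing the conditional effects one by one, we guess the successor state in blocks and let preconditions verify the guesses. The construction can also make use of a limited number $c$ of conditional effects in the target.

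**Theorem 3** *Let $b\ge1$ and $c\ge0$ be integer functions of $n$, computable in time polynomial in $n$, with $b=O(\log n)$. From each of $\mathcal S_{\mathcal{BC}}$ and $\mathcal S_{\mathcal{LIC}}$ there is a polynomial-time modular scheme to $\mathcal S_{\mathcal{BC}}$ with stretch at most*
$$m=\left\lceil\frac{d}{b+\lfloor c/2\rfloor}\right\rceil.$$
*It produces at most $2^{b+1}m|\mathbf O|$ operators, each with at most $c$ proper conditional effects. In particular, both formalisms can be compiled to $\mathcal S_{\mathcal B}$ with stretch $O(n/\log n)$.*

**Proof.** We keep two copies $z^0,z^1$ of the code bits, each with its own idle atom. Split the $d$ bits into $m$ blocks, each consisting of at most $b$ *guessed* bits and at most $\lfloor c/2\rfloor$ *computed* bits.

For each $o\in\mathbf O$ and $e\in\{0,1\}$ there is a round of $m$ steps leading from idle atom $e$ to idle atom $1-e$. Step $j$ has one operator for each assignment $v$ to the guessed bits of block $j$.

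- Its precondition demands $\alpha_o(z^e)$, and demands that $\beta_{o,l}(z^e)$ have value $v_l$ for each guessed bit.
- It unconditionally sets each guessed bit $z_l^{1-e}$ to $v_l$.
- For each computed bit it has the effects $\beta_{o,l}(z^e)\Rightarrow z_l^{1-e}$ and $\neg\beta_{o,l}(z^e)\Rightarrow\neg z_l^{1-e}$.

The round does not change $z^e$. By Lemma 1, it can be completed iff $o$ is applicable to the specification coded by $z^e$, and it then leaves the code of the result in $z^{1-e}$.

Initially, both copies hold the code of $\mathbf I$ and both idle atoms are true. The goal consists of idle atom 0 and the literals of $\mathbf G$, expressed in $z^0$. These translations are modular.

After the first step exactly one control atom is true. Hence every target plan consists of complete rounds, the last of which writes $z^0$, and so it yields a source plan. Conversely, a source plan $\Delta$ is simulated in $m\|\Delta\|$ steps by starting from $e=\|\Delta\|\bmod2$. For the last claim take $c=0$ and $b=\lceil\log n\rceil$. ■

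If the target has no boolean formulae, the stretch can still be made independent of the number of conditional effects. We use atoms that mark blocked effects, as Nebel (2000, Lemma 7) does, and set many of them at once.

**Theorem 4** *There is a polynomial-time modular scheme from $\mathcal S_{\mathcal{LC}}$ to $\mathcal S_{\mathcal L}$ with stretch at most $2n+1$.*

**Proof.** Discard effects with inconsistent conditions, and split the others so that each effect $e$ produces one literal or $\bot$. Introduce an atom $x_e$ for each effect. The round for $o$ refers only to effects of $o$ and has three phases.

Step 0 requires $\mathit{pre}(o)$ and makes all $x_e$ false.

Step $j$, for $1\le j\le n$, has an operator for each $l\in\{p_j,\neg p_j\}$. It requires $l$ and adds $x_e$ for every $e$ whose condition contains $\neg l$. After step $n$, the atom $x_e$ is true iff $e$ is inactive.

Step $n+j$ updates $p_j$. All its operators require $x_e$ for the effects producing $\bot$. For each effect $e$ producing some $l\in\{p_j,\neg p_j\}$, there is an operator with effect $l$ that requires $\neg x_e$ and requires $x_{e'}$ for all $e'$ producing $\neg l$. One more operator leaves $p_j$ unchanged and requires $x_{e'}$ for all $e'$ producing $p_j$ or $\neg p_j$.

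Some operator of step $n+j$ is applicable iff $\bot$ is inactive and $p_j,\neg p_j$ are not both active. Every applicable one gives $p_j$ its correct value. So the round simulates $o$, and both state translations can be the identity. ■

### 3.2 Compiling Boolean Formulae into Conditional Effects

Nebel (2000, Section 6.3) suggested balancing formulae to shorten plans. We combine this with the standard device of collapsing $\log\log N$ levels of a formula into a table (cf. Chandra, Stockmeyer, & Vishkin, 1984).

**Theorem 5** *There is a polynomial-time modular scheme from $\mathcal S_{\mathcal{BC}}$ to $\mathcal S_{\mathcal{LC}}$ with stretch $O(\log N/\log\log N)$.*

**Proof.** Assume $N\geq4$. A formula of size $s$ can be transformed in polynomial time into an equivalent formula of fan-in two and depth $O(\log s)$ (Spira, 1971). So we may take every precondition and effect condition to be a single formula of depth at most $D=O(\log N)$. Introduce an atom $q_\psi$ for each subformula $\psi$, with $q_p=p$ for atoms. Let $\eta=\lfloor\log\log N\rfloor$.

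A subformula whose height lies in $((j-1)\eta,j\eta]$ is a function of at most $2^\eta\le\log N$ subformulae of height at most $(j-1)\eta$. The truth table of this function has at most $N$ rows. Each row becomes a conditional effect that sets $q_\psi$, and exactly one row is active in any state.

Step $j$ of a round carries these effects for all subformulae in the $j$th range of heights. After $\lceil D/\eta\rceil$ steps all $q_\psi$ are correct. The last step is the source operator with each condition $\psi$ replaced by $q_\psi$. The state translations are the identity. ■

## 4. The Limits of Free Compilation

We now show that no free scheme improves on the order of growth in Theorems 3 and 5.

### 4.1 Conditional Effects Cannot be Compiled Away by Free Schemes

Example 1 suggests how a target plan should be viewed. It overwrites part of the translated initial state, and the outcome is compared with the translated goal. By Lemma 2 there are at most $3^{n^k}$ ways of overwriting, and they are fixed before the source operators are chosen. Each of them can be read as a prediction of which goal is reachable from which initial state. We will choose an operator for which every prediction is almost always wrong.

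A random map on states would do, but it has no small description. The following moment calculation shows that a product of small random tables is enough.

**Lemma 6** *Let $X$ be a finite nonempty set, let $m,r\ge1$ be integers, and let $\mathcal G$ be a family of at most $2^r$ maps $X^m\to X^m$. There are $h_1,\dots,h_m\colon X\to X$ such that*
$$h(x)=(h_1(x_1),\dots,h_m(x_m))$$
*agrees with each $\gamma\in\mathcal G$ on at most $2r^m$ points.*

**Proof.** Choose all values $h_j(u)$ independently and uniformly. Let $q=|X|$, and let $Z_\gamma$ be the number of points where $h$ and $\gamma$ agree. Then $Z_\gamma^r$ counts the tuples $(x^1,\dots,x^r)$ of such points.

For $u\in X^r$, let $\#u$ be the number of distinct entries of $u$. Agreement on a given tuple is either impossible or prescribes each $h_j$ at $\#(x_j^1,\dots,x_j^r)$ arguments. Therefore
$$\mathbb E[Z_\gamma^r]\le\sum_{x^1,\dots,x^r}\ \prod_{j=1}^m q^{-\#(x_j^1,\dots,x_j^r)}=\Big(\sum_{u\in X^r}q^{-\#u}\Big)^m.$$

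Group the tuples $u$ by the partition of $\{1,\dots,r\}$ into positions with equal entries. A partition with $s$ classes belongs to at most $q^s$ tuples, so it contributes at most 1 to the inner sum. There are at most $r^r$ partitions. Hence
$$\mathbb E\Big[\sum_{\gamma\in\mathcal G}Z_\gamma^r\Big]\le2^rr^{rm}=(2r^m)^r.$$
Any $h$ for which the sum does not exceed its expectation has the required property. ■

We state the main theorem for the most general target, so that it also covers schemes that remove only some of the conditional effects.

**Theorem 7** *Let $\mathbf f$ be a free scheme from $\mathcal S_{\mathcal C}$ to $\mathcal S_{\mathcal{BIC}}$, and let $0<\varepsilon<1$. For all sufficiently large $n$ there is a domain structure $\Xi$ with $n$ atoms, one operator, and size polynomial in $n$, and an instance $\Pi$ over $\Xi$ with a one-step plan, such that every plan $\Delta'$ for $F(\Pi)$ satisfies*
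$$\|\Delta'\|\cdot\big(c+\log(|\mathbf O'|+1)\big)\ \ge\ (1-\varepsilon)\,n.$$
*Here $\mathbf O'$ is the operator set of $f_\xi(\Xi)$, and $c\geq0$ bounds the number of proper conditional effects of each of its operators. The polynomial depends on $\mathbf f$ and $\varepsilon$.*

**Proof.** Take $k$ and $\Theta=\Theta_n$ from Lemma 2, and put
$$r=2n^k,\qquad b=\lceil2(k+1)\varepsilon^{-1}\log n\rceil,\qquad m=\lfloor(n-2)/b\rfloor.$$
Let $X$ consist of the subsets of $\{1,\dots,b\}$ with $\lfloor b/2\rfloor$ elements. Then $q=|X|\ge2^b/(b+1)$.

*The source instances.* Among the atoms of $\Sigma_n$, single out $s$, $g$, and $p_{j,i}$ for $1\le j\le m$ and $1\le i\le b$. For $x\in X^m$ let $[x]=\{p_{j,i}\mid i\in x_j\}$. Let $\mathbf I_x$ be the complete specification whose true atoms are $[x]\cup\{s\}$, and let $\mathbf G_x=[x]\cup\{g\}$.

For a product map $h$ as in Lemma 6, the domain structure $\Xi_h$ has a single operator. Its precondition is $s$, and it unconditionally produces $\neg s$ and $g$. For every $j$ and every $u\in X$ it has the effect
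$$\{p_{j,i}\mid i\in u\}\ \Rightarrow\ \{p_{j,i}\mid i\in h_j(u)\}\cup\{\neg p_{j,i}\mid i\notin h_j(u)\}.$$
This is an $\mathcal S_{\mathcal C}$ structure, and its size is polynomial because $b=O(\log n)$.

No member of $X$ contains another. So exactly one effect for each $j$ is active in $\mathbf I_x$, and the resulting state satisfies $\mathbf G_y$ only for $y=h(x)$. Any plan must apply the operator exactly once. Thus
$$\Pi_{x,y}=\langle\Xi_h,\mathbf I_x,\mathbf G_y\rangle\text{ has a plan iff }y=h(x),\tag{$*$}$$
and that plan has one step.

*The choice of $h$.* Write $T_x=t_i(\Sigma_n,\mathbf I_x)$ and $U_y=t_g(\Sigma_n,\mathbf G_y)$, and fix an order on $X^m$. For a consistent $M\subseteq\mathit{Lit}(\Theta)$, let $\gamma_M(x)$ be the first $y$ with
$$U_y\subseteq(T_x-\neg M)\cup M.\tag{$**$}$$
If there is none, let $\gamma_M(x)=x$. These maps do not depend on $h$, and there are at most $3^{|\Theta|}\le2^r$ of them. Fix $h$ according to Lemma 6.

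*Net effects.* For each $x$ choose a shortest plan $\Delta_x$ for $F(\Pi_{x,h(x)})$, and let $\lambda$ be the greatest of their lengths. Put $J=f_i(\Xi_h)$. Since a plan exists, the initial specification $J\cup T_x$ is consistent.

Execute $\Delta_x$ from this specification. For each atom that occurs in an active effect, record the last active literal over it, and call the set of these literals $E_x$. This set is consistent, and the final specification is
$$S_x=((J\cup T_x)-\neg E_x)\cup E_x.$$
The active effects of a step are determined by its operator and a subset of that operator's proper conditional effects. As $x$ varies, $E_x$ therefore takes at most $(1+2^c|\mathbf O'|)^\lambda$ values.

*One net effect serves few initial states.* Fix one such value $E$, and let
$$M=((J-\neg E)\cup E)\cap\mathit{Lit}(\Theta).$$
This set is consistent because $J$ and $E$ are. We claim that $E_x=E$ implies $\gamma_M(x)=h(x)$.

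If $l\in T_x$, then $\neg l\in\mathit{Lit}(\Theta)$, and $\neg l\notin J$ by consistency. So $\neg l\in M$ iff $\neg l\in E$. It follows that
$$S_x\cap\mathit{Lit}(\Theta)=(T_x-\neg E)\cup M=(T_x-\neg M)\cup M.$$
Since $U_y$ uses only atoms of $\Theta$, condition $(**)$ says exactly that $U_y\subseteq S_x$.

This holds for $y=h(x)$, and we also have $f_g(\Xi_h)\subseteq S_x$, because $\Delta_x$ is a plan. Now let $y$ be any tuple satisfying $(**)$. The instance $F(\Pi_{x,y})$ has the same operators and initial specification as $F(\Pi_{x,h(x)})$, and its goal is contained in $S_x$. So $\Delta_x$ is a plan for it. Condition (1) and $(*)$ give $y=h(x)$, which proves the claim.

*Counting.* By the choice of $h$, each value $E$ occurs for at most $2r^m$ of the $q^m$ tuples $x$. Hence
$$q^m\le2r^m\,(1+2^c|\mathbf O'|)^\lambda,$$
and taking logarithms gives
$$\lambda\big(c+\log(|\mathbf O'|+1)\big)\ge m\big(b-\log(b+1)-k\log n-1\big)-1.$$
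For large $n$ we have $\log(b+1)+1\le\log n$, so the last bracket is at least $(1-\varepsilon/2)b$. As $mb\ge n-2-b$, the right-hand side is at least $(1-\varepsilon)n$ for large $n$. Take $\Pi=\Pi_{x,h(x)}$ for an $x$ with $\|\Delta_x\|=\lambda$. ■

The factor $1-\varepsilon$ cannot be replaced by any constant greater than 1. To see this, apply Theorem 3 with $d=n$, $c=0$, and $b=\lceil C\log n\rceil$. For a one-step plan in a one-operator structure, the product in Theorem 7 is at most $\lceil n/b\rceil(b+\log n+2)=(1+1/C+o(1))n$.

A free scheme remains free when its source is specialized or its target is generalized. Moreover, $\log(|\mathbf O'|+1)=O(\log n)$ by condition (3). This gives the following strengthening of Nebel's Theorem 11.

**Corollary 8** *If $\mathcal S_{\mathcal C}\sqsubseteq\mathcal X$ and $\mathcal Y\sqsubseteq\mathcal S_{\mathcal{BI}}$, then every free scheme from $\mathcal X$ to $\mathcal Y$ has worst-case stretch $\Omega(n/\log n)$, and none preserves plan size linearly. From $\mathcal S_{\mathcal{LIC}}$ to $\mathcal S_{\mathcal{BI}}$, the optimal worst-case stretch is $\Theta(n/\log n)$ for both free and modular schemes.*

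Theorem 7 also shows that a free scheme from $\mathcal S_{\mathcal C}$ that preserves plan size linearly must produce operators with $\Omega(n)$ proper conditional effects.

### 4.2 Matrix Rigidity

Nebel's separation of formulae from conditional effects uses the fact that parity has no small circuits of constant depth. A free translation could simply compute the parity of the initial state. We therefore let the domain structure choose which atoms enter the parity. This leads to the **inner product** $\mathrm{IP}(x,y)=\sum_ix_iy_i\bmod2$ on $\{0,1\}^\nu\times\{0,1\}^\nu$. We use the following result without proof.

**Theorem 9 (Cao, Qi, & Wang, 2026, Theorem 1.1)** *Let $\nu\ge100$. Over any field of characteristic different from two, every $2^\nu\times2^\nu$ matrix of rank at most $2^{\sqrt\nu}$ differs from the matrix $((-1)^{\mathrm{IP}(x,y)})_{x,y}$ in more than $4^\nu/512$ entries.*

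Its proof builds on a tensor method of OpenAI. Wunderlich (2026) describes related work, including a rigidity bound of Kominers and Thaler.

The connection with circuits comes from the polynomials of Razborov (1987) and Smolensky (1987). For independent uniform vectors $v_1,\dots,v_u$ over $\mathbb F_3$, the polynomial
$$1-\prod_{j=1}^u\big(1-(v_j\cdot z)^2\big)$$
has degree at most $2u$. For each boolean vector $z$, it equals the disjunction of the entries of $z$ except with probability at most $3^{-u}$. Negation is $1-z$, and conjunctions are treated dually. We call this **approximating a gate with parameter $u$**. When all gates of a circuit are approximated, degrees multiply along paths, and the error probability is at most the sum of those of the gates.

The next lemma is Razborov's (1989) rigidity argument in the form we need.

**Lemma 10** *Let $\nu\ge100$, and let $w\colon\{0,1\}^\nu\to\{0,1\}^W$ be arbitrary. Suppose that for each $y$ there is a random polynomial $Q_y$ over $\mathbb F_3$ of degree at most $\delta$ with $\Pr[Q_y(w(x))\ne\mathrm{IP}(x,y)]\le1/512$ for every $x$. Then $\delta\log(W+1)>\sqrt\nu$.*

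**Proof.** By averaging, fix each $Q_y$ so that it errs on at most $2^\nu/512$ values of $x$. Over $\mathbb F_3$ we have $(-1)^{\mathrm{IP}}=1+\mathrm{IP}$. So the matrix with entries $1+Q_y(w(x))$ has rank greater than $2^{\sqrt\nu}$ by Theorem 9. Its columns are spanned by the monomials of degree at most $\delta$ in $w(x)$, of which there are at most $(W+1)^\delta$. ■

In both applications below, the initial states $\mathbf I_x$ are over a fixed $\Sigma_n$ with $n=O(\nu)$. The vector $w(x)$ records which literals over $\Theta_n$ belong to $t_i(\Sigma_n,\mathbf I_x)$, and has one more bit saying whether that set is consistent. It does not depend on the operators, and $\log(W+1)=O(\log\nu)$ by Lemma 2.

### 4.3 Boolean Formulae Cannot be Compiled Away by Free Schemes

We follow Nebel (2000, Lemma 17) in turning short plans into shallow circuits, and then apply Lemma 10.

**Theorem 11** *For every free scheme from $\mathcal S_{\mathcal B}$ to $\mathcal S_{\mathcal{LIC}}$, there are arbitrarily large domain structures on which its stretch is $\Omega(\log N/\log\log N)$.*

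**Proof.** Let $n=\nu+1$. For $y\in\{0,1\}^\nu$, the structure $\Xi_y$ over $\Sigma_n$ has one operator, with effect $p_n$. Its precondition says that an odd number of the atoms $p_i$ with $y_i=1$ are true. Recursive halving gives such a formula with $O(\nu^2)$ connectives, so $\log\|\Xi_y\|=\Theta(\log\nu)$.

Let $\mathbf I_x$ assign $x$ to $p_1,\dots,p_\nu$ and make $p_n$ false. Then $\Pi_{x,y}=\langle\Xi_y,\mathbf I_x,\{p_n\}\rangle$ has a plan iff $\mathrm{IP}(x,y)=1$, and in that case one step suffices. Let $\lambda$ be the least positive integer such that every solvable $F(\Pi_{x,y})$ has a plan of length at most $\lambda$.

Fix $y$ and a sequence of at most $\lambda$ operators of $f_\xi(\Xi_y)$. We build a circuit on input $w(x)$ that tests whether this sequence is a plan for $F(\Pi_{x,y})$.

- Each code bit of the initial specification is a constant or a bit of $w(x)$.
- Consistency of that specification is either false or a conjunction of possibly negated bits of $w(x)$.
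- By Lemma 1, each step is checked and executed by a circuit of constant depth and polynomial size.
- The goal does not depend on $x$ and is tested by a conjunction.

Now take the disjunction over all $\nu^{O(\lambda)}$ sequences. The resulting circuit computes $\mathrm{IP}(x,y)$ from $w(x)$. It has unbounded fan-in, depth at most $\kappa\lambda$, and at most $\nu^{\kappa\lambda}$ gates, where $\kappa$ depends only on the scheme.

Approximate every gate with parameter $u=\lceil\kappa\lambda\log\nu\rceil+9$. The error probability is at most $1/512$, and the degree is at most $(2u)^{\kappa\lambda}$. Lemma 10 gives
$$\kappa\lambda\log(2u)\ge\tfrac12\log\nu-O(\log\log\nu).$$
If $\lambda>\log\nu$, we are done. Otherwise $\log(2u)=O(\log\log\nu)$, and hence $\lambda=\Omega(\log\nu/\log\log\nu)$. ■

By Theorem 5, this bound is tight.

### 4.4 Conditional Effects and the Size of the Domain

Measured in the domain size, Corollary 8 gives stretch $N^{\Omega(1)}$, with an exponent that depends on the scheme. For targets without boolean formulae, rigidity gives an exponent that does not.

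**Theorem 12** *For every free scheme from $\mathcal S_{\mathcal{LC}}$ to $\mathcal S_{\mathcal{LI}}$, there are arbitrarily large domain structures, with at most two literals per effect condition, on which its stretch is $\Omega(\sqrt N/\log^4N)$.*

**Proof.** Let $\nu$ be a power of two. Take one atom for each node of a complete binary tree with $\nu$ leaves, together with control atoms that allow the operators $o_0,\dots,o_{\log\nu}$ to run only once and in this order. In $\Xi_y$, the operator $o_0$ deletes each leaf $i$ with $y_i=0$. For $j\ge1$ and each node $v$ of height $j$ with children $v',v''$, the operator $o_j$ has the effects $\{v',\neg v''\}\Rightarrow v$ and $\{\neg v',v''\}\Rightarrow v$.

In $\mathbf I_x$ the leaves hold $x$, and the only other true atom is the first control atom. The goal is the root. A plan exists iff $\mathrm{IP}(x,y)=1$, and it has $1+\log\nu$ steps. The structure has size $N=O(\nu\log\nu)$.

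Define $\lambda$ as in the previous proof, and fix $y$ and a sequence of target operators. Consider a literal required by a precondition or by the goal. If an earlier operator sets its atom, or if the literal is in $f_i(\Xi_y)$, then its presence does not depend on $x$. Otherwise it must belong to $t_i(\Sigma_n,\mathbf I_x)$. So the test whether the sequence is a plan, including the consistency tests, is either false or a conjunction of possibly negated bits of $w(x)$.

Thus $\mathrm{IP}(\cdot,y)$ is a disjunction of at most $R=\nu^{O(\lambda)}$ such conjunctions. Approximate the conjunctions with parameter $\lceil\log R\rceil+10$ and the disjunction with parameter 10. The error probability is at most $1/512$, and the degree is $O(\lambda\log\nu)$. By Lemma 10, $\lambda=\Omega(\sqrt\nu/\log^2\nu)$. The stretch on some $\Xi_y$ is therefore $\Omega(\sqrt\nu/\log^3\nu)$, which implies the claim. ■

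## 5. Compilability without Modularity

We can now compare the two notions of compilation on the entire family. One of Nebel's separations uses the efficiency of the state translations, so we keep that requirement here and drop only modularity. Through Theorem 11, the result also depends on Theorem 9.

**Theorem 13** *Assume $\Sigma_3^p\ne\Pi_3^p$, and let $\mathcal X,\mathcal Y$ be any of the twelve formalisms. There is a free scheme from $\mathcal X$ to $\mathcal Y$ with polynomial-time state translations that preserves plan size exactly iff there is a modular scheme that does so. The same holds for linear and for polynomial preservation.*

**Proof.** Every modular scheme is free and has polynomial-time translations. For the converse, consider three cases:

- (a) $\mathcal X$ has feature $\mathcal C$ and $\mathcal Y$ does not.
- (b) $\mathcal X$ has feature $\mathcal B$ and $\mathcal Y$ does not.
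- (c) $\mathcal X$ has both $\mathcal B$ and $\mathcal I$, and $\mathcal Y$ lacks at least one of them.

In cases (a) and (b), no free scheme preserves plan size linearly, by Corollary 8 and Theorem 11.

In case (c), the argument of Nebel (2000, Theorem 14) excludes even polynomial preservation. He constructs $\mathcal S_{\mathcal{BI}}$ structures $\Xi_n$ of polynomial size and a polynomial-time map from 3CNF formulae $\varphi$ of size $n$ to instances over $\Xi_n$. Such an instance is solvable iff $\varphi$ is unsatisfiable, and then one step suffices. Given the values of $f_\xi,f_i,f_g$ on $\Xi_n$ as advice, a nondeterministic machine can compute the compiled instance and guess a plan of polynomial length. It can verify the plan by Lemma 1, because $\mathcal Y\sqsubseteq\mathcal S_{\mathcal{BC}}$ or $\mathcal Y\sqsubseteq\mathcal S_{\mathcal{LIC}}$. Thus $\mathsf{coNP}\subseteq\mathsf{NP}/\mathsf{poly}$, which implies $\Sigma_3^p=\Pi_3^p$ (Yap, 1983).

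Suppose that none of the three cases applies. If $\mathcal X$ has $\mathcal B$, then $\mathcal X\sqsubseteq\mathcal Y$. Otherwise $\mathcal X$ has a modular scheme preserving plan size exactly to $\mathcal S_{\mathcal C}$ or to $\mathcal S$, according to whether it has $\mathcal C$ (Nebel, 2000, Theorems 9 and 6), and that formalism specializes $\mathcal Y$. This settles exact and linear preservation.

Finally, suppose only that (c) does not apply. With polynomial preservation, $\mathcal S_{\mathcal{BI}}$ and $\mathcal S_{\mathcal{BIC}}$ are modularly compilable to each other, and so are the other ten formalisms (Nebel, 2000, Corollaries 21 and 24). As every formalism specializes $\mathcal S_{\mathcal{BIC}}$, a modular scheme from $\mathcal X$ to $\mathcal Y$ exists. ■

## 6. Summary and Discussion

We asked whether the known cost of removing conditional effects is caused by the way states are translated. It is not. However initial states and goals are encoded, as long as they are encoded separately and without knowledge of the operators, some plans grow by a factor of $\Omega(n/\log n)$. From $\mathcal S_{\mathcal{LIC}}$ or $\mathcal S_{\mathcal{BC}}$ to a target with boolean preconditions, a simple modular scheme attains this bound. With the rigidity theorem of Cao et al. (2026), we obtained the corresponding tight result for boolean formulae over complete states.

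Two quantitative gaps remain for compiling $\mathcal S_{\mathcal{LC}}$ to $\mathcal S_{\mathcal L}$. In terms of atoms, the optimal stretch lies between $\Omega(n/\log n)$ and $2n+1$. In terms of domain size, its exponent for free schemes lies between $1/2$ and $1$.

Our lower bounds also leave two relaxations of the framework untouched. They do not apply to state translations that may inspect the operators. And because they use short source plans, they do not exclude schemes that lengthen plans by a constant factor plus an additive term polynomial in $N$.
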